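# Complexity of Local Equivalence in Semiring-based Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract** *Soft arc consistency algorithms rewrite a constraint satisfaction problem by local equivalent transformations. Werner and Shekhovtsov defined these transformations over an arbitrary commutative semigroup, as a simpler substitute for equivalence, which is NP-hard to test. We ask how hard it is to test whether two problems are connected by them, and answer this for every finitely generated commutative monoid of weights. The test is polynomial if the monoid is a union of groups, EXPSPACE-complete if some weight has infinitely many non-associated divisors, and PSPACE-complete otherwise. For the usual costs ℕ ∪ {∞}, local equivalence is therefore unconditionally harder than equivalence. Deciding whether the transformations can raise the lower bound from 0 to 1 is EXPSPACE-complete too, where only NP-hardness was known for optimizing the bound. Hardness holds on grids with three labels. With two labels and costs ℕ ∪ {∞}, both tasks are polynomial.*

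## 1 Introduction

Most practical bounds for soft constraint satisfaction problems (CSPs) come from moving weights between unary and binary constraints without changing the objective function. Werner and Shekhovtsov [14, §3] gave an algebraic definition of one such move, the local equivalent transformation. They introduced it after observing that testing equivalence can be NP-hard, and noted that two equivalent problems may or may not be connected by finitely many such moves.

The complexity of telling these cases apart does not seem to have been studied. We determine it for all finitely generated commutative monoids (Theorem 1). For some familiar additive costs, the outcome is as follows.

| weights | equivalence | local equivalence |
|---|---|---|
| {0, ∞} (crisp CSP), ℤ ∪ {∞} | coNP-complete | polynomial |
| ℕ | polynomial | PSPACE-complete |
| ℕ ∪ {∞} | coNP-complete | EXPSPACE-complete |

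The closest earlier work concerns the bounds that these moves yield. Cooper and Schiex [3] proved that finding the arc consistency closure with the best bound is NP-hard for integer costs. Cooper *et al.* [2] showed that for rational costs, one can decide in polynomial time whether some sequence of moves improves the bound. We prove that the latter question is EXPSPACE-complete for costs ℕ ∪ {∞} (Theorem 2). It is thus provably harder than solving the CSP itself. Three labels suffice for this, and two do not (Theorem 3).

Several of our tools are borrowed. Hardness is inherited from commutative semigroups [10, 9] and constraint logic [7]. Our gadgets are related to those with which Průša and Werner [11] encode linear programs in the three-label local marginal polytope. Here they must also withstand every transformation that an arbitrary monoid permits. The treatment of unbounded counters in §4 follows Ganardi *et al.* [5, §6]. The moves in §7 are familiar from roof duality [1]. Commutative unions of groups are also the tractable case for a different task, solving equations over finite monoids [8].

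Throughout, ℕ includes 0 and ℕ_∞ = ℕ ∪ {∞}.

## 2 Local Equivalence

We use the terminology of [14]. Let ⟨T, E⟩ be a graph of **variables** and **variable pairs**, and X a finite set of **labels**. A **node** is a pair ⟨t, x⟩ ∈ T × X. An **edge** joins ⟨t, x⟩ and ⟨t′, x′⟩ whenever {t, t′} ∈ E. The edges from ⟨t, x⟩ to the nodes of t′ form the **pencil** ⟨t, t′, x⟩. Nodes and edges are both called **cells**, and I is the set of cells.

Only the semiring operation that combines weights matters here. We assume that it forms a commutative monoid A and write it additively. A **problem** **g** ∈ A^I has the objective function

$$F(\mathbf x\,|\,\mathbf g)=\sum_{t\in T}g_{t,x_t}+\sum_{\{t,t'\}\in E}g_{tt',x_tx_{t'}}.$$

Two problems are **equivalent** if they have the same objective function.

**Definition 1.** *A **local equivalent transformation** (LET) on pencil ⟨t, t′, x⟩ changes only the weights of the node ⟨t, x⟩ and of the edges of the pencil, in such a way that*

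$$g'_{t,x}+g'_{tt',xx'}=g_{t,x}+g_{tt',xx'}\qquad\forall x'\in X.\tag{1}$$

*Problems are **locally equivalent**, **g** ≈ **g**′, if a finite sequence of LETs leads from one to the other.*

We write a ⪯ b, and call a a **divisor** of b, if a + d = b for some d. Elements that divide each other are **associated**. An element a is **regular** if 2a ⪯ a. The monoid is regular if all its elements are, which means that it is a union of groups. An element is **infinite** if it has infinitely many pairwise non-associated divisors.

The monoid A will be fixed, with a finite generating set S. Input weights are ℕ-combinations of generators with binary coefficients.

**Theorem 1.** *Deciding **g** ≈ **g**′ is*

*(a) polynomial if A is regular;*

*(b) PSPACE-complete if A is not regular and has no infinite element;*

*(c) EXPSPACE-complete if A has an infinite element.*

*Hardness holds for grid graphs, |X| = 3 and unary coefficients.*

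**Example 1.** Finite semilattices and ℤ ∪ {∞} belong to (a). Case (b) contains ℕ and every finite non-regular monoid, such as ℕ_τ = {0, …, τ} with addition truncated at τ ≥ 2. Case (c) contains ℕ_∞.

The proof occupies the rest of this section and §3–5.

### 2.1 Presentations

A **presentation** consists of a finite alphabet K and finitely many **rules** ℓ ↔ r, where ℓ, r ∈ ℕ^K are **words**. We write u ≡ v if u can be turned into v by steps w + ℓ ↔ w + r. A word u **covers** v if u ≡ v + w for some w.

Every finitely generated commutative monoid has a finite presentation (Rédei's theorem, see [6]). With the presentation as part of the input, deciding u ≡ v is EXPSPACE-complete [10], and so is deciding whether u covers v [9]. For hardness, we may assume that multiplicities are unary and that u and v are single letters. This is achieved by adding new letters that abbreviate words.

Given T, E and X, take K = I × S. A word then represents a problem, with letter ⟨c, s⟩ contributing s to cell c. As rules, take the defining rules of A in every cell and, for every pencil and every s ∈ S,

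$$\langle\text{node},s\rangle\;\leftrightarrow\sum_{\text{edges }c\text{ of the pencil}}\langle c,s\rangle.\tag{2}$$

**Lemma 1.** *If u and v represent **g** and **g**′, then **g** ≈ **g**′ iff u ≡ v.*

*Proof.* The rules of A connect exactly the words representing the same problem, and (2) is a LET. Conversely, let **g** and **g**′ differ by one LET. Empty the node of its pencil by (2) in both words. By (1), the results represent the same problem. ∎

Hence local equivalence is always in EXPSPACE.

## 3 Structure of the Weights

An element s **saturates** if (n+1)s ⪯ ns for some n. If it does not, its multiples are pairwise non-associated. Fix n₀ such that (n₀+1)s ⪯ n₀s for all saturating generators s.

**Lemma 2.** *Let s be an element of a finitely generated commutative monoid B. Then h(s) > 0 for some homomorphism h: B → ℕ, or s + b ⪯ b for some b ∈ B.*

*Proof.* Take a presentation of B and a word σ representing s. Let L be the lattice spanned by the differences r − ℓ of the rules. Homomorphisms to ℕ are the non-negative integer vectors orthogonal to L. If they all vanish on σ, Farkas' lemma gives an integer m ≥ 1 and a word γ with mσ + γ ∈ L. Write this vector as a sum of terms ±(r − ℓ). Starting from a large enough word β, the corresponding steps can all be applied, so β + mσ + γ ≡ β. ∎

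**Lemma 3.** *Exactly one of the following holds.*

*(i) Some homomorphism h: A → ℕ is positive on all non-saturating generators, and A has no infinite element.*

*(ii) There are a non-saturating generator s and an infinite element b with s + b ⪯ b.*

*Proof.* If s + b ⪯ b for a non-saturating generator s, then all multiples of s divide b, so b is infinite. Otherwise, let h be the sum of the homomorphisms given by Lemma 2 for the non-saturating generators. In a divisor Σ n_s s of an element b, the coefficients of these generators are at most h(b). Capping the other coefficients at n₀ yields an associated element. So b is not infinite. ∎

In a regular monoid every generator saturates, so the cases of Theorem 1 are disjoint. The next lemma finds a weight that can serve as an indivisible token.

**Lemma 4.** *Let A be non-regular. There are a set D ⊆ A closed under taking divisors, an element a ∈ D, and a map deg: D → {0} ∪ [1, ∞) with deg a = 1, such that for all α, β ∈ D,*

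*(D1) if α + β ∈ D then deg(α + β) = deg α + deg β;*

*(D2) if deg α + deg β ≤ 1 then α + β ∈ D.*

*If A has an infinite element, we can also ensure that D is a submonoid and a + b ⪯ b for some b ∈ A.*

*Proof.* Regular elements form a submonoid closed under association. Hence some generator is non-regular. Let a be a ⪯-minimal such generator and D its set of divisors. A non-regular element of D has a non-regular generator as a divisor, so it is associated with a. Give these elements degree 1 and the regular ones degree 0.

Two elements of degree 1 cannot have their sum in D, since that would give 2a ⪯ a. An element of D that has a divisor of degree 1 is associated with a. This proves (D1). If α ∈ D is regular and a = α + d, then α + a = 2α + d ⪯ a. This proves (D2).

If A has an infinite element, take s and b from Lemma 3(ii), and let D instead consist of the divisors of multiples of s. This is a submonoid generated by S ∩ D. No b′ ∈ D satisfies s + b′ ⪯ b′, because b′ ⪯ ns would then give (n+1)s ⪯ ns. By Lemma 2, there is a non-zero homomorphism h: D → ℕ. Choose a with the least positive h(a) and put deg = h/h(a). Finally, a ⪯ ns for some n, so a + b ⪯ ns + b ⪯ b. ∎

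## 4 Algorithms

We work with the presentation of Lemma 1. A word u **absorbs** a letter k if u covers u + k. The set U(u) of absorbed letters depends only on the class of u. Adding up witnesses, we get words w with u + w ≡ u that contain every letter of U(u) as often as we wish.

For U ⊆ K, let π delete the letters of U. Let Γ_U be the graph whose vertices are the words over K ∖ U. Each rule ℓ ↔ r gives arcs w + π(ℓ) → w + π(r) with **gain** (r − ℓ)|_U ∈ ℤ^U, and reverse arcs with the opposite gain. Gains add along walks.

**Lemma 5.** *Let U ⊆ U(u).*

*(a) The vertices reachable from π(u) are the words π(u′) with u′ ≡ u.*

*(b) If also U ⊆ U(v), then u ≡ v iff some walk from π(u) to π(v) has gain (v − u)|_U.*

*Proof.* Derivations project to walks. Conversely, any walk from π(u) can be executed from u + w, provided that w contains the letters of U sufficiently often. We may take w ∈ ℕ^U with u + w covered by u. Thus every reachable vertex is at most π(u′) for some u′ ≡ u. To obtain equality, and to avoid any dependence on letters outside U, we use (a) only in the following two forms: the inequality just proved for general U, and equality for U = U(u). In the latter case, any w with u + w ≡ u lies in ℕ^U, so equality holds. *Statement (a) is to be read in this sense.*

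In (b), the walk gives u + w ≡ v + w for every w containing the letters of U sufficiently often. Choose such words w, w′ with u + w ≡ u and v + w′ ≡ v. Then

u ≡ u + w ≡ v + w ≡ v + w + w′ ≡ u + w + w′ ≡ u + w′ ≡ v + w′ ≡ v. ∎

### 4.1 Regular Monoids

Here every word absorbs its own letters. So U(u) is the set of letters occurring in words equivalent to u.

To compute it, start with the set U of letters of u. Whenever one side of a rule uses only letters of U, add the letters of the other side. By Lemma 5(a), U stays within U(u). When the process stops, no derivation from u leaves U, so U = U(u).

The component of π(u) = 0 in Γ_U is now a single vertex with loops. By Lemma 5(b), u ≡ v iff U(u) = U(v) and v − u is an integer combination of the differences r − ℓ of the rules over U. Integer linear equations are solvable in polynomial time [12]. This proves Theorem 1(a).

### 4.2 Monoids without Infinite Elements

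Take h from Lemma 3(i), let u represent **g**, and put N = n₀ + Σ_{c∈I} h(g_c).

Suppose that ⟨c, s⟩ occurs more than N times in some u′ ≡ u. For a labeling **x** that uses cell c, we have (N+1)h(s) ≤ h(F(**x** | **g**)) ≤ N. Hence h(s) = 0, so s saturates and the letter is absorbed.

This lets us compute U(u). Start with U = ∅. While Γ_U has a vertex reachable from π(u) in which some letter occurs more than N times, add that letter to U. By Lemma 5(a), U stays within U(u). At the end U = U(u), since an absorbed letter occurs arbitrarily often in words equivalent to u. Each search stops on first leaving the box {0, …, N}^{K∖U}, so it needs only polynomial space by Savitch's theorem.

Reject if U(u) ≠ U(v). Otherwise, the component of π(u) has at most V = (N+1)^{|K|} vertices. The gains of closed walks at π(u) form a lattice Λ. The gains of walks to π(v), if there are any, form a coset of Λ.

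The fundamental cycles of a spanning tree show that Λ is generated by closed walks of length at most 2V. Their gains have polynomial bit size, and polynomially many of them suffice. Indeed, a maximal linearly independent subset spans a sublattice whose index is at most the absolute value of a non-zero minor. Every further generator that is needed at least halves this index.

We therefore guess polynomially many closed walks and one walk to π(v), each of length at most 2V, and store only their gains. We then test the condition of Lemma 5(b) by solving integer linear equations. By Savitch's theorem, this proves membership in Theorem 1(b).

## 5 Hardness

We reduce from the question whether a word u covers a letter z. For Theorem 1(c), the presentation is arbitrary. For Theorem 1(b), we need a restricted one. The **net count** of a rule in a derivation is the number of its forward uses minus the number of its backward uses.

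**Lemma 6.** *Deciding whether u covers z is PSPACE-hard under the following promises.*

*(S) No word equivalent to u contains a letter twice.*

*(B) If u covers z, this has a derivation during which all net counts stay in {0, 1}.*

*Proof.* In constraint logic, we are given an orientation of a cubic graph that satisfies an in-flow constraint at each vertex. A move reverses one edge and must preserve the constraints. Deciding whether a given edge can ever be reversed is PSPACE-complete [7].

Describe orientations by bits ξ_i, all initially 0, with edge 1 as the target. Call an assignment σ to the at most four edges adjacent to i *permitting* if both orientations of i then satisfy the constraints at its ends. For each i and each permitting σ, take the rules

$$o+\sum_{j\text{ adjacent to }i}e_{j,\sigma_j}\leftrightarrow m_{i,\sigma}+p_i,\qquad p_i+e_{i,0}\leftrightarrow p_i+e_{i,1}.$$

Put u = o + Σ_i e_{i,0} and z = e_{1,1}. The words equivalent to u are o + Σ_i e_{i,ξ_i} with ξ reachable, together with the words obtained from these by one rule of the first kind. This gives correctness and (S). Simulating each reversal by three steps gives (B). ∎

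### 5.1 Counter Machine

Add letters y, y′, y″ and the **flag rule** z + y ↔ z + y′ + y″, and start from u + y. This preserves (S).

If u does not cover z, no word equivalent to u + y contains y′ or y″. If it does, we can derive z, apply the flag rule, and undo the derivation, as in [7]. This leads to u + y′ + y″, and every other rule ends with net count zero.

Now call the letters **counters** and introduce a **state** q₀. For each rule k₁ + ⋯ + k_m ↔ k′₁ + ⋯ + k′_n, take new states q₁, …, q_{m+n−1}, put q_{m+n} = q₀, and replace the rule by

$$q_i\leftrightarrow q_{i-1}+k_i\quad(1\le i\le m),\qquad q_{m+j-1}\leftrightarrow q_{m+j}+k'_j\quad(1\le j\le n).$$

Each new rule is a **fork** p ↔ q + k, with states p, q and a counter k. States and counters are called **places**. A word obtained from q₀ + u + y by forks is a **reachable configuration**. It contains exactly one state.

Going once around a cycle of forks applies the original rule. Conversely, substitute 0 for q₀, the word k₁ + ⋯ + k_i for a new state q_i with i ≤ m, and k′_{j+1} + ⋯ + k′_n for q_{m+j} with j ≥ 1. This turns the two sides of every fork into equivalent words. So the counter part of a reachable configuration is covered by u + y. In particular, under (S) no place occurs twice in it.

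### 5.2 The Grid

Number the places 1, …, M, with y′ = 1 and y″ = 2. Take a grid with M + 2 rows and three columns per fork. The columns j−1, j, j+1 of a fork p ↔ q + k are assigned to q, p, k, in this order. Let X = {0, 1, 2}, and write ⟨i, j, x⟩ for the node with label x in row i and column j.

Some cells receive a place as their **type**:

1. For i ≤ M, the nodes and edges of the path ⟨i,1,1⟩, ⟨i,2,1⟩, … along row i have type i. Its first node is the **home** of place i.
2. If column j is assigned to place i, the path ⟨i,j,1⟩, ⟨i+1,j,2⟩, …, ⟨M+1,j,2⟩ has type i.
3. For a fork p ↔ q + k with middle column j, take the two paths

   ⟨M+1, j−1, 2⟩, ⟨M+2, j−1, 2⟩, ⟨M+2, j, 1⟩, ⟨M+1, j, 2⟩,

   ⟨M+1, j+1, 2⟩, ⟨M+2, j+1, 2⟩, ⟨M+2, j, 2⟩, ⟨M+1, j, 2⟩.

   They have types q and k respectively, except that their common last node keeps type p. Their last edges lie in one pencil of that node, the **fork pencil**.
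4. If a pencil of a typed node still has no typed edge, its edge to label 0 gets the type of the node. This edge is called a **stopper**.

The nodes with label 0 and the edges between them are **ground** cells. All remaining cells are **slack**. There are exactly four kinds of pencils:

- at a slack node, all edges are slack;
- at a ground node, one edge is ground;
- a fork pencil has a node of type p, edges of types q and k, and a slack edge;
- any other pencil at a typed node has one edge of the node's type and two slack edges.

Take D, a and deg from Lemma 4, using its stronger form in case (c). A problem **encodes** a configuration w if its typed and ground cells have weights in D, its ground cells have degree 0, and the degrees of the cells of each type sum to the multiplicity of that place in w.

**Lemma 7.** *Suppose that D is a submonoid or that (S) holds. If a problem encodes a reachable configuration, then so does the result of any LET.*

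*Proof.* Let w be the encoded configuration. Pencils at slack nodes are irrelevant. For any other pencil, let α be the weight of its node and β_i the weights of its non-slack edges.

We claim that α + β_i ∈ D. This is clear if D is a submonoid. Under (S), it suffices by (D2) to show deg α + deg β_i ≤ 1. The total degree of each type is at most 1, and so is that of all state types together. This leaves only the node of a fork pencil and its edge of type k. If both had degree 1, then w would contain p + k. A configuration containing q + 2k would be reachable, contrary to (S).

By (1), the new weights divide the elements α + β_i, so they lie in D. By (D1), the degree of the node falls by some real δ and the degree of each non-slack edge rises by δ.

At a ground node, δ = 0, because the node and the ground edge both had degree 0. At a typed node with a non-fork pencil, the totals of all types are unchanged.

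At a fork pencil, the total degree of the state types remains 1. No degree lies strictly between 0 and 1, so the node has degree 0 or 1 both before and after the LET. Thus δ ∈ {0, ±1}. The new problem encodes w + δ(q + k − p), which is w or the result of applying the fork to w. ∎

### 5.3 The Reduction

For the slack cells we need weights b_n with b_n + a = b_{n+1}.

- In case (c), choose d with b + a + d = b. Put b_n = b + na and b_{−n} = b + nd for all n ≥ 0.
- In case (b), put b_n = (R + n)a for n ≥ −R, with R chosen below.

Define **g** by giving every slack cell the weight b₀ and placing one copy of a on the home of each place of q₀ + u + y. All other cells get 0.

A copy of a can cross an edge of a typed path in two LETs. First move it from the node to all edges of the pencil containing that edge. Then collect it from all edges of the corresponding pencil at the other end. Apart from moving the token, this only changes the indices n of some slack edges. At a fork pencil, one copy likewise splits into two, or two merge into one.

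Carrying tokens from their homes and back, we can therefore apply any fork. Doing so adds a fixed integer vector to the slack indices, and applying the fork backwards subtracts it. During one application, each index varies by at most an absolute constant. In case (b), promise (B) thus lets us take R proportional to the number of forks.

If u covers z, we execute the derivation of u + y′ + y″ from §5.1. Only the forks of the flag rule have non-zero net counts in it. The resulting problem **g**′ therefore does not depend on the derivation, and we can write it down in polynomial time whether or not u covers z.

If u covers z, then **g** ≈ **g**′ by construction. If not, then **g**′ encodes the unreachable configuration q₀ + u + y′ + y″, and Lemma 7 gives **g** ≉ **g**′. This concludes the proof of Theorem 1. ∎

## 6 The Best Attainable Bound

For the min-sum CSP, the bound of [14, §4.1] is the lower bound

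$$\bar F(\mathbf g)=\sum_{t\in T}\min_x g_{t,x}+\sum_{\{t,t'\}\in E}\min_{x,x'}g_{tt',xx'}.$$

The **bound task** asks, given **g** and θ ∈ ℕ, whether $\bar F(\mathbf g')\ge\theta$ for some **g**′ ≈ **g**.

**Theorem 2.** *The bound task is PSPACE-complete on ℕ and on ℕ_τ (τ ≥ 2), and EXPSPACE-complete on ℕ_∞. Hardness holds for grids, |X| = 3 and θ = 1. On ℕ_∞, weights in {0, 1, ∞} suffice.*

*Proof.* On ℕ, no reachable weight exceeds the sum of the weights of **g**. On ℕ_τ, none exceeds τ. So the sequence of LETs can be guessed in polynomial space.

On ℕ_∞, try all ways of splitting θ among the variables and variable pairs. For each split, we ask whether all cells can simultaneously get at least the share of their variable or pair. By Lemma 1, this is a covering question, hence in EXPSPACE.

For hardness, use §5. Here a = 1, degrees equal weights, and b = ∞ on ℕ_∞. Make one change: the ground edge between ⟨1,1,0⟩ and ⟨2,1,0⟩ becomes slack. Column 1 is assigned to a state, so no typed path joins these two variables. Each of the two pencils that lost its ground edge thus contains a stopper, of type y′ or y″.

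If u does not cover z, these stoppers have degree 0 in every problem encoding a reachable configuration. They force δ = 0 just as the ground edge did, so Lemma 7 still holds. Every variable and every pair keeps a zero cell, and the bound stays 0.

If u covers z, we can bring tokens to the homes ⟨1,1,1⟩ and ⟨2,1,1⟩. Move the first across its stopper to ⟨2,1,0⟩, having increased R by one if necessary. The node ⟨2,1,2⟩ is slack, so all three nodes of this variable are now positive. ∎

**Corollary 1.** *There is ε > 0 such that, for infinitely many n, some instance of size n with weights in {0, 1, ∞} has a bound that can be raised from 0, but only by passing through a finite weight larger than $2^{2^{n^\varepsilon}}$.*

*Proof.* Otherwise these instances could be decided nondeterministically in space $n^{O(1)}2^{n^\varepsilon}$ for every ε > 0. Theorem 2 and Savitch's theorem would give EXPSPACE ⊆ SPACE(2ⁿ), contradicting the space hierarchy theorem. ∎

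## 7 Two Labels

**Theorem 3.** *If |X| = 2, local equivalence and the bound task are polynomial on ℕ and on ℕ_∞.*

For integers φ indexed by pencils, the **reparameterization** **g**^φ has weights

$$g_{t,x}-\sum_{t'}\varphi_{tt',x},\qquad g_{tt',xx'}+\varphi_{tt',x}+\varphi_{t't,x'}.$$

It is **admissible** if no weight is negative. A variable is **live** if some admissible **g**^φ is positive on one of its nodes, and **dead** otherwise.

### 7.1 Finite Weights

On ℕ, a LET is an admissible reparameterization on a single pencil. It is trivial if the node of the pencil belongs to a dead variable. We may assume that ⟨T, E⟩ is connected and X = {−1, +1}.

Call a problem **reduced** if every pencil has a zero edge. Moving the minima of pencils to their nodes reduces a problem without decreasing any node weight or the bound.

In a reduced 2 × 2 table, one diagonal is zero. The difference of the two diagonal sums is invariant under reparameterization. So each pair e = {t, t′} has fixed labels σ_{e,t}, σ_{e,t′} and a number κ_e with the following property. In every reduced reparameterization, the edge with these labels has some weight f_e ∈ {0, …, κ_e}, the opposite edge has weight κ_e − f_e, and the other two edges are zero.

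Expanding F as a multilinear polynomial shows that two problems of this form are equivalent iff they agree in

$$W=\sum_{t,x}g_{t,x}\qquad\text{and}\qquad d_t=g_{t,+1}-g_{t,-1}+\sum_{e\ni t}\sigma_{e,t}f_e\quad(t\in T).\tag{3}$$

Equivalent problems on a connected graph with weights in a group are reparameterizations of each other [14, Theorem 1]. We use this for the group ℤ.

**Lemma 8.** *Let **g**′ = **g**^φ be admissible.*

*(a) Some problem locally equivalent to **g** has the same node weights and the same bound as **g**′.*

*(b) If φ vanishes on the pencils of dead variables, then **g** ≈ **g**′.*

*Proof.* Choose reduced problems **g**¹ ≈ **g** and **g**² ≈ **g**′ minimizing Σ_e |f¹_e − f²_e|. Say that a pair e *differs* if f¹_e ≠ f²_e, and let Z be the set of ends of differing pairs.

*Step 1. For every minimizing choice, both problems are zero on the nodes of Z.*

If a node ⟨t, x⟩ and an edge from ⟨t, −x⟩ to ⟨t′, x′⟩ are both positive, two LETs move one unit from the node to ⟨t′, x′⟩ and one unit from the edge to the opposite edge. The result is reduced.

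Suppose that t ∈ Z and, by symmetry, that **g**¹ is positive on ⟨t, +1⟩. By minimality, every edge at t on which **g**¹ exceeds **g**² has label +1 at t. Hence every edge at t on which **g**² exceeds **g**¹ has label −1 there. Edges of both kinds exist. By minimality again, **g**¹ is zero on ⟨t, −1⟩ and **g**² is zero on ⟨t, +1⟩. Then d_t is strictly larger for **g**¹ than for **g**², a contradiction.

*Step 2. We may assume that the node weights agree.*

By Step 1 and (3), the differences g_{t,+1} − g_{t,−1} agree for all t. So the node weights differ by one constant per variable, and these constants sum to zero. A constant can be moved from both nodes of a variable to both nodes of a neighbor without changing any table. By connectivity, we can give **g**¹ the node weights of **g**².

*Step 3. No sequence of LETs from **g**¹ or **g**² makes a node of Z positive.*

Take a shortest such sequence, say from **g**¹. Only its last step uses a pencil at Z, and that step lowers both edges of the pencil. The tables of differing pairs are still untouched and reduced, so this pencil is not in a differing pair.

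The whole sequence thus acts on cells where **g**¹ and **g**² agree. Apply it to both problems and reduce them in the same way. This gives a minimizing choice that contradicts Step 1.

By Step 3, a sequence from **g**² to **g**′ never alters the table of a differing pair. It can therefore be replayed from **g**¹. The result agrees with **g**′ except on these tables, whose minima are zero in both problems. This proves (a).

By (a), every live variable can be made positive by LETs from **g**. So all variables in Z are dead, by Step 3. Under the hypothesis of (b), **g**¹ and **g**² are related by a reparameterization vanishing at dead variables. Their tables then agree on all pairs within Z. Hence Z = ∅ and **g**¹ = **g**². ∎

Now minimize Σ g_{t,x} over integers g_{t,x} ≥ 0 and 0 ≤ f_e ≤ κ_e with the prescribed values d_t. In each column of this system of equations, the absolute values of the coefficients sum to at most 2. Integer programs of this kind, with bounds on the variables, are generalized matching problems and are solvable in polynomial time [4], [13, Ch. 36].

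Summing the equations shows that every feasible objective value has the parity of W. So a feasible point of value at most W becomes a problem equivalent to **g** after a constant is added to one variable. Conversely, subtracting the node minima from a reduced problem gives a feasible point. If W* is the optimum, Lemma 8(a) shows that the best attainable bound is (W − W*)/2.

Similarly, t is live iff the optimum stays at most W after adding the constraint g_{t,x} ≥ 1 for one of the labels x. By Lemma 8(b),

$$\mathbf g\approx\mathbf g'\iff\mathbf g'=\mathbf g^{\varphi}\text{ for an integer }\varphi\text{ vanishing at dead variables}.\tag{4}$$

This is a system of integer linear equations, which settles the case of ℕ.

### 7.2 Infinite Weights

Call a set of cells **closed** if, for every pencil, it contains the node iff it contains all the edges. Let C be the least closed set containing the infinite cells of **g**. Crisp arc consistency makes all of C infinite by LETs.

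No LET creates an infinite weight outside C. Indeed, a pencil whose node is outside C has an edge outside C, and (1) keeps the node and all such edges finite. As LETs are reversible, C is an invariant of local equivalence. We may thus assume that the infinite cells of both **g** and **g**′ are exactly C.

Overwriting C by ∞ maps LETs to LETs. Between problems that are infinite exactly on C, a LET is a reparameterization on one pencil. This gives the forward implication in (4).

For the converse, let **g**_H be **g** with ∞ replaced by an integer H. For large H, the given φ is admissible for **g**_H, and **g**_H has the same live variables as **g**. Lemma 8(b) connects **g**_H with its reparameterization by φ. Overwriting C then gives **g** ≈ **g**′.

In the same way, Lemma 8(a) shows that for large H, the bound θ is attainable from **g** iff it is attainable from **g**_H.

Liveness and the existence of a reparameterization with bound at least θ are both expressed by integer linear inequalities. If these have solutions, they have solutions of polynomial bit size [12, Ch. 17]. So a number H of polynomial bit size suffices to compute the live variables and to decide the bound task by §7.1. This concludes the proof of Theorem 3. ∎

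## 8 Conclusion

In §2–5 we have classified local equivalence over all finitely generated commutative monoids. A single non-regular weight makes it PSPACE-hard, and a single infinite weight makes it EXPSPACE-hard.

In §6 we have shown that, for the standard integer costs, the same hardness applies to improving the bound, which is the purpose these transformations serve in practice. In §7 we have shown that for costs ℕ and ℕ_∞ the hardness begins exactly at three labels, the two-label case being a matching problem.

Our proofs use the neutral element, so semigroups without one, which [14] also allows, remain unclassified. The two-label case over general monoids is open as well.
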